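\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm,geometry,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bz{\bm{\zeta}}
\def\bn{\bm{n}}
\def\eps{\varepsilon}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\wt{\widetilde}
\newcommand{\tn}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}

\begin{document}

\title[Parallel preconditioning for convection-dominated control]{Robust preconditioning in polylogarithmic parallel depth for discontinuous Galerkin discretizations of convection-dominated optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Efficient preconditioners for upwind discontinuous Galerkin discretizations of convection-dominated optimal control problems use sequential sweeps along the flow. We show that the sweeps can be avoided. For a fixed polynomial degree, uniformly refined simplicial meshes and any Lipschitz convection field satisfying the usual coercivity condition, we construct a preconditioner whose MINRES convergence rate is independent of the mesh size $h$, the diffusion parameter $\eps\le1$ and the regularization parameter $\beta$. With $N$ unknowns and exact arithmetic, it is built and applied in parallel depth $O(\log^3N)$. In two dimensions the set-up takes $O(N\log^3N)$ arithmetic operations and an application takes $O(N\log^2N)$. In three dimensions the counts are $O(N^{4/3}\log^4N)$ and $O(N\log^4N)$. We also prove that geometric multigrid cannot reach such a depth. For constant coefficients with nonzero convection, fixed $\beta$ and linear elements in two dimensions, every robust linear Schur complement preconditioner that passes messages of bounded length between adjacent elements of the mesh hierarchy needs at least $c\min(\eps^{-1/4},h^{-3/8})$ rounds.
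\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$. Given $y_d\in L_2(\Omega)$ and $\beta>0$, the problem of interest is to minimize
\begin{equation}\label{eq:opt}
\frac12\|y-y_d\|^2+\frac\beta2\|u\|^2
\end{equation}
subject to the state equation
\begin{equation}\label{eq:state}
-\eps\Delta y+\bz\cdot\nabla y+\gamma y=u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega .
\end{equation}
Here $0<\eps\le1$, $\gamma\in L_\infty(\Omega)$, and $\bz$ is Lipschitz continuous. It may have zeros and closed streamlines. With $\mu=\beta^{-1/2}$, we assume
\begin{equation}\label{eq:ass}
\gamma-\tfrac12\nabla\cdot\bz\ge\gamma_0\ge0\quad\text{a.e. in }\Omega,\qquad \gamma_0+\mu\ge\mu_*
\end{equation}
for a fixed $\mu_*>0$. This covers all $\beta>0$ when $\gamma_0>0$, and any bounded range of $\beta$ when $\gamma_0=0$.

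Following Liu and Simoncini \cite{LS}, we eliminate the control, rescale the state and the adjoint state, and apply an upwind discontinuous Galerkin (DG) method. In an elementwise orthonormal basis the system matrix is
\begin{equation}\label{eq:kkt}
\mathcal B=\begin{pmatrix}I&\beta^{\frac12}A\\ \beta^{\frac12}A^t&-I\end{pmatrix},
\end{equation}
where the $N\times N$ matrix $A$ discretizes \eqref{eq:state}. Since $A+A^t\ge0$, the Schur complement $S=I+\beta A^tA$ satisfies the bounds of Pearson and Wathen \cite{PW},
\begin{equation}\label{eq:pw}
\tfrac12P^tP\le S\le P^tP,\qquad P=I+\beta^{\frac12}A .
\end{equation}
One therefore preconditions MINRES with $\operatorname{diag}(I,\wt P^t\wt P)$, where $\wt P^{-1}$ is an inexpensive approximation of $P^{-1}$.

\subsection{Difficulties of proving robustness}

In \cite{LS}, $\wt P^{-1}$ is a $V$-cycle with downwind block Gauss--Seidel smoothing \cite{GK}. It is shown there that the quality of the preconditioner is governed by the extreme singular values of $P\wt P^{-1}$, and a parameter independent bound for them is left open. Robust multigrid bounds are known for model problems, for example for a constant flow aligned with the grid \cite{OR}. A well-known obstacle to more general results is that coarse grids misrepresent errors that are smooth along the flow \cite{BY,DFKM}. Convection-diffusion systems are among the classes for which provably fast solvers are sought in \cite[Section 2.1]{Simons}.

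\subsection{Difficulties of designing parallel solvers}

A downwind sweep is efficient because every element waits for its upstream neighbors. For the same reason it takes at least of the order of $N^{1/d}$ consecutive steps, however many processors are available. Schwarz methods that march with the flow \cite{GKV} are likewise sequential in that direction. Nested dissection has polylogarithmic depth \cite{PR}, but with classical matrix multiplication its work is of order $N^{3/2}$ for $d=2$ and $N^2$ for $d=3$. Approximate cyclic reduction \cite{Reu,CTZLK} and reduction-based algebraic multigrid \cite{MMRS} are the methods closest to ours. We are not aware of a proof that they combine robustness with nearly linear cost on unstructured meshes. The solvers for directed Laplacians in \cite{CKP} need diagonal dominance, which DG matrices of positive degree lack in general.

\medskip

This paper has two main results. The first (Theorem~\ref{thm:main}) is an operator $\wt P^{-1}$ for which all singular values of $P\wt P^{-1}$ lie in $[0.98,1.02]$. This holds on uniformly refined meshes, for any fixed polynomial degree, and for all $h$, $\eps\le1$ and $\beta$ allowed by \eqref{eq:ass}. The arithmetic costs are of the following orders.
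\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc}
&set-up work&work per application&depth of either\\ \hline
$d=2$&$N\log^3N$&$N\log^2N$&$\log^3N$\\
$d=3$&$N^{4/3}\log^4N$&$N\log^4N$&$\log^3N$
\end{tabular}
\end{center}
No downwind ordering of the elements is computed, and none has to exist. We obtain the bounds asked for in \cite{LS}, but for a new operator and not for the $V$-cycle used there.

The construction rests on a count. Where convection dominates, a signal that crosses $m$ layers of elements spreads over only about $m^{1/2}$ elements in each crosswind direction. If we retain every $m$th layer, the matrices that connect consecutive retained layers have $N/m$ rows in total and, up to logarithms, $m^{(d-1)/2}$ significant entries per row. Applying them costs $Nm^{(d-3)/2}$. Multiplying them in pairs, which doubles $m$, costs $Nm^{d-2}$. We prove that a plain drop tolerance realizes these counts without losing accuracy.

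The second result (Theorem~\ref{thm:lower}) explains why the usual mesh hierarchy has to be left. For constant $\bz\ne0$, constant $\gamma$ and fixed $\beta$, no robust linear Schur complement preconditioner that communicates locally on that hierarchy runs in polylogarithmically many rounds uniformly in $\eps$. The bound holds for all local smoothers, transfer operators and coarse operators, and for all cycles.

Section~\ref{sec:dg} describes the discretization, and Section~\ref{sec:loc} gives localization estimates for it. Section~\ref{sec:lower} contains the lower bound. Section~\ref{sec:cr} treats regions in which the flow is strong and nearly constant. Section~\ref{sec:prec} reduces the general problem to such regions, and Section~\ref{sec:end} concludes.

The constants $c$ and $C$, and those implied by $\lesssim$, $\approx$ and $O(\cdot)$, may depend on $\Omega$, the initial mesh, the shape regularity, the degree, the penalty parameter, $\mu_*$, and bounds for $\gamma$, $\bz$ and the Lipschitz constant of $\bz$. Unless we say otherwise, they do not depend on the mesh level, $\eps$ or $\beta$.

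\section{Discrete Problem}\label{sec:dg}

We extend $\bz$ to a bounded field on $\mathbb R^d$ with Lipschitz constant at most $C_\zeta$, where $C_\zeta\ge1$. Let $\cT_0,\cT_1,\dots,\cT_k$ be shape regular conforming simplicial meshes obtained by uniform refinement. We choose $h_l=2^{-l}h_0$ so that $h_l\lesssim\operatorname{diam}T\le h_l$ for $T\in\cT_l$. Elements are closed, and $x_T$ is the barycenter of $T$. Two elements of $\cT_l$ are \emph{neighbors} if they share a face.

Let $V_l$ consist of the discontinuous piecewise polynomials of a fixed degree $r\ge1$ on $\cT_l$, and let $\pi_l$ be the $L_2$ projection onto $V_l$. We put $h=h_k$ and $N=\dim V_k\approx h^{-d}$. Note that $N\ge3$, so a power of $N$ can absorb a constant. Operators are identified with their matrices in elementwise orthonormal bases.

\subsection{Discontinuous Galerkin methods}

Let $\cE_l=\cE_l^i\cup\cE_l^b$ be the interior and boundary faces. Each face has a unit normal $\bn$, which points from $T^+$ to $T^-$ or out of $\Omega$. We set $[v]=v^+-v^-$ and $\{v\}=(v^++v^-)/2$ on interior faces, and $[v]=\{v\}=v$ on boundary faces. The interior penalty form is
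\[
a_l^{\rm sip}(w,v)=\sum_{T\in\cT_l}(\nabla w,\nabla v)_T+\sum_{e\in\cE_l}\Big(\frac{\sigma}{h_e}([w],[v])_e-(\{\bn\cdot\nabla w\},[v])_e-(\{\bn\cdot\nabla v\},[w])_e\Big),
\]
where $h_e=\operatorname{diam}e$. The penalty $\sigma$ is fixed and large enough that (cf. \cite{DE})
\begin{equation}\label{eq:sip}
a_l^{\rm sip}(v,v)\approx\|v\|_{1,l}^2:=\sum_{T\in\cT_l}\|\nabla v\|_T^2+\sum_{e\in\cE_l}h_l^{-1}\|[v]\|_e^2\qquad\forall v\in V_l.
\end{equation}
The upwind form is $a_l^{\rm ar}=a_l^{\rm skw}+a_l^{\rm sym}$, where
\begin{align*}
a_l^{\rm skw}(w,v)&=\sum_{T\in\cT_l}\big(\bz\cdot\nabla w+\tfrac12(\nabla\cdot\bz)w,v\big)_T-\sum_{e\in\cE_l^i}(\bz\cdot\bn[w],\{v\})_e-\frac12\sum_{e\in\cE_l^b}(\bz\cdot\bn\,w,v)_e,\\
a_l^{\rm sym}(w,v)&=\big((\gamma-\tfrac12\nabla\cdot\bz)w,v\big)+\frac12\sum_{e\in\cE_l}(|\bz\cdot\bn|[w],[v])_e .
\end{align*}
Integration by parts shows that $a_l^{\rm skw}$ is skew-symmetric on piecewise Lipschitz functions. This is the scheme of \cite{LS}, with the inflow boundary determined pointwise.

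For $\eps,\mu\ge0$, define $L_l^{\eps,\mu}$ on $V_l$ by
\[
(L_l^{\eps,\mu}w,v)=\eps a_l^{\rm sip}(w,v)+a_l^{\rm ar}(w,v)+\mu(w,v).
\]
Then $A=L_k^{\eps,0}$, and $P=\mu^{-1}L_k^{\eps,\mu}$ for $\mu=\beta^{-1/2}$.

\subsection{The properties of $L_l^{\eps,\mu}$}

Write $L=L_l^{\eps,\mu}$. We identify a set $D$ of elements with their union. Let $V_l(D)$ be the subspace of functions that vanish outside $D$, let $1_D$ be the restriction to $D$, and let $L_D$ be the principal submatrix of $L$ on $V_l(D)$. With $|v|_\zeta^2=\sum_{e\in\cE_l}\||\bz\cdot\bn|^{1/2}[v]\|_e^2$, we have
\begin{equation}\label{eq:coer}
\tn{v}^2:=(Lv,v)\ge\eps a_l^{\rm sip}(v,v)+\tfrac12|v|_\zeta^2+(\gamma_0+\mu)\|v\|^2.
\end{equation}
Hence every $L_D$ is invertible under \eqref{eq:ass}. For $\mu\ge1$,
\begin{equation}\label{eq:local}
\tn{v}^2\approx\eps\|v\|_{1,l}^2+|v|_\zeta^2+\mu\|v\|^2 .
\end{equation}
The block $L_{TT'}$ vanishes unless $T$ and $T'$ are equal or neighbors. The inverse and trace inequalities give
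\begin{equation}\label{eq:blocks}
\|L_{TT'}-\mu\delta_{TT'}I\|\lesssim\eps h_l^{-2}+h_l^{-1}\max_T|\bz|+\delta_{TT'}.
\end{equation}
Applied to $a_l^{\rm skw}$ and $a_l^{\rm sym}$ separately, they also give
\begin{equation}\label{eq:arb}
|a_l^{\rm ar}(w,v)|+|a_l^{\rm ar}(v,w)|\lesssim\big(\max_D|\bz|\,\|w\|_{1,l}+\|w\|\big)\|v\|\qquad\forall w,v\in V_l(D).
\end{equation}
If $\eps\le1$, then \eqref{eq:ass}, \eqref{eq:coer} and \eqref{eq:blocks} imply
\begin{equation}\label{eq:cond}
\|L_D^{-1}\|\le(\gamma_0+\mu)^{-1},\qquad\|L_D\|\lesssim(\gamma_0+\mu)h_l^{-2}.
\end{equation}
In particular, the operator norms induced by $\|\cdot\|$ and $\tn{\cdot}$ differ by a factor $O(h_l^{-1})$.

\subsection{Work and depth}

We use exact real arithmetic. \emph{Work} is the number of elementary operations on real numbers, and \emph{depth} is the length of the longest chain of dependent operations. The element matrices on all levels and the values $\bz(x_T)$ are given. Some sparsity patterns below depend on the data. Arranging their indices by parallel sorting, if it is counted, multiplies the set-up work by at most $O(\log N)$ and leaves the other bounds unchanged.

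We say that a linear operator \emph{satisfies the cost bounds with parameter $n$} if
\begin{equation}\label{eq:cost}
\begin{aligned}
&\text{set-up work}&&\lesssim n\log^3N\ \ (d=2),\qquad n^{\frac43}\log^4N\ \ (d=3),\\
&\text{set-up depth}&&\lesssim\log^3N,\\
&\text{application work}&&\lesssim n\log^{2d-3}N,\\
&\text{application depth}&&\lesssim\log^2N,
\end{aligned}
\end{equation}
and the last two bounds also hold for its transpose. For an approximate inverse $B$ of $L$, the operator $B^{[m]}$ performs $m$ steps of $u\leftarrow u+B(f-Lu)$ from $u=0$. Thus $I-B^{[m]}L=(I-BL)^m$.

\section{Localization Estimates for DG Methods}\label{sec:loc}

Upstream decay and a crosswind spread of order $h^{1/2}$ are classical for upwind methods \cite{JNP,Guz}. We need them in operator norm, at all distances, and for all principal submatrices. We use exponential conjugation, as Davies \cite{Dav} does for heat kernels. In this section $L=L_l^{\eps,\mu}$ and $H=h_l$.

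\begin{lemma}\label{lem:conj}
Let $D\subset\cT_l$ and $|\bz|\le2b$ on $D$. Let $\psi$ be Lipschitz on $D$, and let $\lambda_T\le H^{-1}$ bound $|\nabla\psi|$ on $T$ and on its neighbors in $D$. Define the symmetric block diagonal operator $\Psi v=\pi_l(\psi v)$. There is a constant $C_0\ge1$ such that, for all $v\in V_l(D)$,
\begin{equation}\label{eq:conj}
(e^\Psi L_De^{-\Psi}v,v)\ge\sum_{T\in D}\int_T\big(\mu-C_0H\lambda_T-\bz\cdot\nabla\psi-C_0(\eps+bH)\lambda_T^2\big)v^2\,dx.
\end{equation}
\end{lemma}

\begin{proof}
Let $T,T'\in D$ be equal or neighbors, and let $c$ be the value of $\psi$ at a common point. The blocks $\Psi_T-c$ and $\Psi_{T'}-c$ have norm at most $H\min(\lambda_T,\lambda_{T'})\le1$. Hence, for any matrix $X$,
\[
\|e^{\Psi_T}Xe^{-\Psi_{T'}}-X-(\Psi_TX-X\Psi_{T'})\|\lesssim H^2\lambda_T\lambda_{T'}\|X\|.
\]
We apply this to the blocks of $L_D-\mu I$ and use \eqref{eq:blocks}. The symmetric part of $L_D$ contributes nothing to $((\Psi L_D-L_D\Psi)v,v)$. Therefore
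\begin{equation}\label{eq:taylor}
(e^\Psi L_De^{-\Psi}v,v)\ge(Lv,v)+2a_l^{\rm skw}(v,\Psi v)-C\sum_{T\in D}(\eps+bH+H^2)\lambda_T^2\|v\|_T^2 .
\end{equation}
Since $\psi$ is continuous, $a_l^{\rm skw}(\psi v,v)=a_l^{\rm skw}(v,\psi v)+((\bz\cdot\nabla\psi)v,v)$. By skew-symmetry,
\[
2a_l^{\rm skw}(v,\psi v)=-((\bz\cdot\nabla\psi)v,v).
\]
On $T$, the remainder $z=\Psi v-\psi v$ equals $(\pi_l-I)((\psi-\psi(x_T))v)$, so
\[
\|z\|_T+H^{\frac12}\|z\|_{\partial T}\lesssim H\lambda_T\|v\|_T .
\]
It is orthogonal to $\bz(x_T)\cdot\nabla v$ on $T$, and $\|(\bz-\bz(x_T))\cdot\nabla v\|_T\lesssim\|v\|_T$. Young's inequality on the faces now gives
\[
2|a_l^{\rm skw}(v,z)|\le\tfrac12|v|_\zeta^2+C\sum_{T\in D}(H\lambda_T+bH\lambda_T^2)\|v\|_T^2 .
\]
Insert these relations and \eqref{eq:coer} into \eqref{eq:taylor}, and use $H^2\lambda_T^2\le H\lambda_T$.
\end{proof}

\begin{definition}[Flow cells and layers]
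A closed ball with center $x_0$ and radius $R$ is a \emph{flow cell} if $b:=|\bz(x_0)|\ge2C_\zeta R$. In a flow cell we use Cartesian coordinates $x=(x_1,x')$ with $x_0=0$ and $\bz(x_0)=(b,0)$. A \emph{layer} is a set of elements of $\cT_l$ such that $|x_{T,1}-t|\le2H$ for a common $t$.
\end{definition}

In a flow cell, $\zeta_1\ge b/2$, $|\bz'|\le b/2$ and $|\bz|\le2b$. The slope $\bz'/\zeta_1$ is thus bounded by $1$ and has Lipschitz constant at most $2/R$. Extend it to $\mathbb R^d$ by composing it with the nearest point projection onto the ball. For $|x_1|\le R$, let $\xi(x)\in\mathbb R^{d-1}$ be the point at which the integral curve of this slope through $x$ meets $\{x_1=0\}$. By Gronwall's inequality, with absolute constants,
\begin{equation}\label{eq:xi}
|x-y|\approx|x_1-y_1|+|\xi(x)-\xi(y)|.
\end{equation}
Moreover $\bz\cdot\nabla\xi=0$ a.e. in the cell. We write $\xi_T=\xi(x_T)$.

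\begin{lemma}\label{lem:green}
Let $D\subset\cT_l$ be any set of elements in a flow cell. Suppose $\mu\ge C_0$ and $\eps\le\nu bH$. There are $c_1,C_1>0$, depending on $\nu$, with the following property. Let $0\le\lambda\le c_1/H$, let $\alpha\in\mathbb R^{d-1}$ with $|\alpha|\le\lambda$, and let $W$ multiply by $\exp(\alpha\cdot\xi_T-C_1H\lambda^2x_{T,1})$ on each $T$. Then, for any layers $\Gamma,\Gamma'\subset D$,
\begin{equation}\label{eq:green}
\|1_\Gamma WL_D^{-1}W^{-1}1_{\Gamma'}\|\lesssim H/b,
\end{equation}
with a constant that depends on $\nu$.
\end{lemma}

\begin{proof}
Let the layers be located at $t$ and $t'$. Put
\[
\varphi(s)=\frac{c_1}H\big(e^{-|s-t|/H}+e^{-|s-t'|/H}\big),\qquad
\psi(x)=\alpha\cdot\xi(x)-C_1H\lambda^2x_1-\int_{-\infty}^{x_1}\varphi\,ds .
\]
The function $\varphi(x_1)$ changes by a bounded factor over an element and its neighbors. If $C_1c_1\le1$, we may therefore take $\lambda_T=C'(\lambda+\min_T\varphi)$ with an absolute constant $C'\ge1$. Set
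\[
C''=2C_0(1+\nu)(C')^2,\qquad C_1=2C'',\qquad c_1=1/(8C'').
\]
Then $C_1c_1\le1$ and $H\lambda_T\le3C'c_1\le1$. On $T$ we have
\[
-\bz\cdot\nabla\psi\ge\tfrac b2(C_1H\lambda^2+\varphi),\qquad
C_0(\eps+bH)\lambda_T^2\le C''bH(\lambda^2+\varphi^2)\le\tfrac b2C_1H\lambda^2+\tfrac b4\varphi .
\]
Since $\mu\ge C_0H\lambda_T$, Lemma~\ref{lem:conj} yields
\[
(e^\Psi L_De^{-\Psi}v,v)\ge\frac b4\int_D\varphi v^2\,dx\gtrsim\frac bH\|v\|_{\Gamma\cup\Gamma'}^2 .
\]
Take $v=e^\Psi L_D^{-1}e^{-\Psi}g$ with $g\in V_l(\Gamma')$. The left side is at most $\|g\|\|v\|_{\Gamma'}$, so $\|v\|_\Gamma\lesssim(H/b)\|g\|$. Finally, $We^{-\Psi}$ and its inverse are bounded and block diagonal, because $\int_{\mathbb R}\varphi=4c_1$ and $H\lambda_T\le1$.
\end{proof}

Choosing single elements as layers and optimizing over $\alpha$, we obtain the Gaussian bound
\begin{equation}\label{eq:entry}
\|(L_D^{-1})_{TT'}\|\lesssim\frac Hb\exp\big(-\lambda|\xi_T-\xi_{T'}|+C_1H\lambda^2(x_{T,1}-x_{T',1})\big),\quad0\le\lambda\le\frac{c_1}H.
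\end{equation}
If $w\ge0$ and $t:=x_{T,1}-x_{T',1}\le w$, then $t\le2w-|t|$. With $\lambda=c_1/H$ and \eqref{eq:xi}, this gives
\begin{equation}\label{eq:upstream}
\|(L_D^{-1})_{TT'}\|\lesssim\frac Hb\exp\Big(\frac{Cw-c|x_T-x_{T'}|}H\Big)\qquad\text{if }x_{T,1}-x_{T',1}\le w.
\end{equation}

\section{A Lower Bound for Geometric Multigrid}\label{sec:lower}

We first describe the data flow of geometric multigrid without restricting its coefficients.

\begin{definition}[Geometric schemes]
Two elements of $\cT_0\cup\dots\cup\cT_k$ are \emph{adjacent} if they intersect and their levels differ by at most one. For integers $q,t\ge1$, a linear operator $F$ on $V_k$ is a \emph{$(q,t)$-scheme} if it can be evaluated as follows. At the start each $T\in\cT_k$ knows $f|_T$, and the coarser elements know nothing. In each of $t$ rounds, every element sends one message of $q$ real numbers to the elements adjacent to it. At the end each $T\in\cT_k$ outputs $(Ff)|_T$. Messages and outputs are arbitrary linear functions of what the element knows or has received earlier.
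\end{definition}

A residual evaluation, a grid transfer, a block Jacobi step and one wavefront of a Gauss--Seidel sweep each take $O(1)$ rounds with $q=O(1)$. The same is true of an exact solve on $\cT_0$ and of any operation with a bounded stencil. The next lemma adapts the counting argument for pyramid computers in \cite{MS}.

\begin{lemma}\label{lem:rank}
If $F$ is a $(q,t)$-scheme and $X,Y\subset\cT_k$ have distance at least $\delta>0$, then $\operatorname{rank}(1_YF1_X)\lesssim q(t/\delta)^d$.
\end{lemma}

\begin{proof}
A \emph{chain} is a sequence of messages sent in strictly increasing rounds such that consecutive senders are adjacent, the first sender is in $X$, and the last sender is adjacent to an element of $Y$. A chain has at most $t$ messages, and the diameters of their senders add up to at least $\delta$.

Give a message from level $l$ the weight $h_l$ if $h_l>\delta/(2t)$, and the weight zero otherwise. Every chain has weight at least $\delta/2$. The weight of all messages together is at most
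\[
Ct\sum_{h_l>\delta/(2t)}h_l^{1-d}\lesssim t(t/\delta)^{d-1}.
\]
So there are at most $C(t/\delta)^d$ pairwise disjoint chains. By Menger's theorem, some set $\mathcal M$ of at most that many messages meets every chain.

Let $f\in V_k(X)$ and $1_YFf\ne0$. Tracing the nonzero output backwards produces a chain of nonzero messages, so some message in $\mathcal M$ is nonzero. Thus $1_YF1_X$ vanishes on a subspace of codimension at most $q\,\#\mathcal M$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\bz\ne0$ and $\gamma\ge0$ be constant, and fix $\beta>0$ and $\kappa\ge1$. Let $F$ be a symmetric positive definite $(q,t)$-scheme with $\lambda_{\max}(FS)\le\kappa\lambda_{\min}(FS)$. Then
\begin{equation}\label{eq:lower}
q\,t^d\ge c\,\omega^{1-d},\qquad\omega=\eps^{\frac12}+h^{\frac{2r+1}{2r+2}},
\end{equation}
where $c>0$ may depend on $\bz$, $\gamma$, $\beta$ and $\kappa$, but not on $h$ or $\eps$.
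\end{theorem}

\begin{proof}
Constants in this proof may depend on $\bz$, $\gamma$, $\beta$ and $\kappa$. We may assume that $\omega$ is small. Let $L=L_k^{\eps,\mu}=\mu P$. Choose coordinates and $\delta>0$ so that $\bz=(b,0)$ with $b>0$ and $[0,5\delta]^d\subset\Omega$. Let $X$ and $Y$ be the elements of $\cT_k$ that meet $\{x_1\le\delta\}$ and $\{2\delta\le x_1\le3\delta\}$, respectively. Their distance is at least $\delta/2$.

\emph{Step 1: many signals reach $Y$ from $X$.} Fix $g\in C_c^\infty(0,5\delta)$ with $g(x_1)=e^{-(\mu+\gamma)x_1/b}$ on $[\delta,4\delta]$. Let $M\ge1$ and $M\omega\le\delta$. Let $\Phi$ be spanned by a maximal family of disjointly supported translates in $(0,5\delta)^{d-1}$ of a fixed smooth bump, scaled to width $M\omega$. Then
\[
\dim\Phi\gtrsim(M\omega)^{1-d},\qquad\|\phi\|_{H^j}\lesssim(M\omega)^{-j}\|\phi\|_{L_2}\quad(\phi\in\Phi,\ j\le r+1).
\]
Take $\phi\in\Phi$ with $\|\phi\|_{L_2}=1$, and set $u=g(x_1)\phi(x')$. Then $f:=b\,\partial_1u+(\mu+\gamma)u=f^-+f^+$, where $f^-$ is supported in $\{x_1\le\delta\}$, $f^+$ is supported in $\{x_1\ge4\delta\}$, and $\|f^\pm\|\lesssim1$.

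The DG approximation of $u$ is $L^{-1}\pi_k(f-\eps\Delta u)$. By the standard energy estimate \cite[Section 4.6]{DE}, its $L_2$ error is at most $C(\eps^{1/2}h^r+h^{r+1/2})\|u\|_{H^{r+1}}$. Since $\eps\le\omega^2$ and $\eps^{1/2}h^r+h^{r+1/2}\le2\omega^{r+1}$, we get
\[
\|u-L^{-1}\pi_kf\|\lesssim M^{-2}+M^{-r-1}\lesssim M^{-2}.
\]
Next apply Lemma~\ref{lem:conj} with $\psi=-Mx_1$. If $\omega$ is small, depending on $M$, the right side of \eqref{eq:conj} is at least $\mu\|v\|^2$. Hence $\|e^\Psi L^{-1}e^{-\Psi}\|\le\mu^{-1}$ and $\|1_YL^{-1}\pi_kf^+\|\lesssim e^{-M\delta/2}$. Since $\|u\|_Y\gtrsim1$, we can fix $M$ so large that, for all small $\omega$,
\begin{equation}\label{eq:signal}
\|1_YP^{-1}\pi_kf^-\|\ge c\qquad\text{for all }\phi\in\Phi\text{ with }\|\phi\|_{L_2}=1.
\end{equation}

\emph{Step 2: the scheme has to carry them.} By \eqref{eq:pw}, we can scale $F$ so that the spectrum of $PFP^t$ lies in $[1/(2\kappa),1]$. Put $Z=FP^t\sum_{i=0}^{m-1}(I-PFP^t)^i$. Then $I-PZ=(I-PFP^t)^m$, and $\|P^{-1}\|\le1$ gives $\|P^{-1}-Z\|\le(1-1/(2\kappa))^m$. For a large constant $m$, \eqref{eq:signal} shows that $\phi\mapsto1_YZ\pi_kf^-$ is injective. Therefore
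\[
\operatorname{rank}(1_YZ1_X)\ge\dim\Phi\gtrsim\omega^{1-d}.
\]
Multiplication by $P$ or $P^t$ takes one round, so $Z$ is a $(Cq,Ct)$-scheme. Lemma~\ref{lem:rank} completes the proof.
\end{proof}

\begin{remark}
For $d=2$, $r=1$ and bounded $q$, the theorem gives $t\gtrsim\min(\eps^{-1/4},h^{-3/8})$. Fine levels move information too slowly, and coarse levels carry too little of it. The next section escapes the bound by coarsening only along the flow.
\end{remark}

\section{Incomplete Cyclic Reduction along the Flow}\label{sec:cr}

In this section $L=L_l^{\eps,\mu}$, $H=h_l$, and $D\subset\cT_l$ lies in a flow cell of radius $R\ge H$. We assume $\mu\ge C_0$ and $\eps\le\nu bH$, and constants may depend on $\nu$. The method has a large parameter $\Lambda$, which sets the strip width $w=\Lambda H$ and the drop tolerance $\eta=e^{-\Lambda}$.

\subsection{An exact marching formula}

Let $J\ge0$ be the least integer with $2^Jw>2R$. For $i\ge1$ define
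\begin{gather*}
\Sigma_i=\{T\in D:(i-1)w\le x_{T,1}+R<iw\},\qquad D_i=\Sigma_1\cup\dots\cup\Sigma_i,\\
\Gamma_i=\{T\in\Sigma_i:x_{T,1}+R\le(i-1)w+2H\}.
\end{gather*}
Some of these sets may be empty, and $\Sigma_i=\emptyset$ for $i>2^J$. All neighbors of $D_i$ in $D\setminus D_i$ belong to the layer $\Gamma_{i+1}$. For $g\in V_l(\Sigma_i)$, set
\begin{equation}\label{eq:UG}
U_ig=L_{D_i}^{-1}g,\qquad G_ig=-1_{\Gamma_{i+1}}L_DU_ig,\qquad\text{so that}\quad L_DU_ig=g-G_ig .
\end{equation}
With $f_i=1_{\Sigma_i}f$, a telescoping sum shows that
\begin{equation}\label{eq:march}
L_D^{-1}f=\sum_{i=1}^{2^J}U_i(f_i+g_i),\qquad\text{where }g_1=0,\quad g_{i+1}=G_ig_i+G_if_i .
\end{equation}
Similarly, let $g\in V_l(\Sigma_i)$ and $i\le i'$. The function $u=\sum_{j=i}^{i'}U_jG_{j-1}\cdots G_ig$ belongs to $V_l(D_{i'})$ and satisfies $L_Du=g-G_{i'}\cdots G_ig$. Hence
\begin{equation}\label{eq:prod}
G_{i'}\cdots G_ig=-1_{\Gamma_{i'+1}}L_DL_{D_{i'}}^{-1}g .
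\end{equation}
This identity makes Lemma~\ref{lem:green} available for products of any length.

\subsection{The algorithm}

Cut each strip into cubes of side $w$. For a cube in strip $i$, let $Z$ be the elements of $\Sigma_i$ with barycenter in the cube. Let $Z^+$ be the elements of $D_i$ with barycenter within distance $C_2w$ of the cube, where $C_2$ is fixed in the proof below. We replace \eqref{eq:UG} by
\[
\wt U_i=\sum_{Z\subset\Sigma_i}L_{Z^+}^{-1}1_Z,\qquad\wt G_i=-1_{\Gamma_{i+1}}L_D\wt U_i .
\]
Algorithm~\ref{alg:cr} solves the recurrence in \eqref{eq:march} by the parallel prefix method \cite{LF}. The map $\operatorname{drop}$ replaces every entry of modulus less than $\eta$ by zero. The coordinate $\xi$ enters only the analysis.

\begin{algorithm}
\caption{The operator $B_D$. Each step is performed for all $i$ in parallel.}\label{alg:cr}
\begin{algorithmic}[1]
\STATE \emph{Set-up.} Factor all $L_{Z^+}$. Assemble $\wt G_i^{(0)}=\wt G_i|_{V_l(\Gamma_i)}$.
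\STATE For $j=0,\dots,J-1$: $\wt G_i^{(j+1)}=\operatorname{drop}\big(\wt G_{2i}^{(j)}\wt G_{2i-1}^{(j)}\big)$.
\STATE \emph{Application to $f$.} Compute $z_i^{(0)}=\wt G_if_i$ by local solves.
\STATE For $j=0,\dots,J-1$: $z_i^{(j+1)}=\wt G_{2i}^{(j)}z_{2i-1}^{(j)}+z_{2i}^{(j)}$.
\STATE Set $g_1^{(J)}=0$.
\STATE For $j=J-1,\dots,0$: $g_{2i-1}^{(j)}=g_i^{(j+1)}$ and $g_{2i}^{(j)}=\wt G_{2i-1}^{(j)}g_i^{(j+1)}+z_{2i-1}^{(j)}$.
\STATE Output $B_Df=\sum_i\wt U_i\big(f_i+g_i^{(0)}\big)$.
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy and cost}

\begin{theorem}\label{thm:cell}
Under the assumptions of this section, for every fixed $s>0$ there is a constant $C_s$ such that the choice $\Lambda=C_s\log N$ gives
\[
\|I-L_DB_D\|\le N^{-s}.
\]
The operator $B_D$ satisfies the cost bounds \eqref{eq:cost} with $n=(R/H)^d$.
\end{theorem}

\begin{proof}
We take $\Lambda\ge4/c_1^2$. The constants in Steps 1--4, including the exponents in $N^C$, do not depend on $\Lambda$. Since $R\lesssim1$, we have $J\lesssim\log N$.

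Let $W_\alpha$ multiply by $e^{\alpha\cdot\xi_T}$ on each $T$, and define
\[
\|X\|_\lambda=\max_{|\alpha|\le\lambda}\|W_\alpha XW_\alpha^{-1}\|,\qquad\lambda_j=(2^jwH)^{-\frac12}.
\]
These norms are submultiplicative and increase with $\lambda$, and $2\lambda_0\le c_1/H$. For an entry $x$ of the block $X_{TT'}$, write $\Delta=|\xi_T-\xi_{T'}|$. Then
\begin{equation}\label{eq:wn}
\max_x|x|e^{\lambda\Delta}\le\|X\|_\lambda\le N\max_x|x|e^{\lambda\Delta}.
\end{equation}

\emph{Step 1: the exact products.} Let $G_i^{(0)}=G_i|_{V_l(\Gamma_i)}$ and $G_i^{(j+1)}=G_{2i}^{(j)}G_{2i-1}^{(j)}$. Each $G_i^{(j)}$ has the form \eqref{eq:prod}. The factor $1_{\Gamma_{i'+1}}L_D$ there acts on a single layer of $D_{i'}$ through off-diagonal blocks. By \eqref{eq:blocks}, its $\|\cdot\|_{\lambda_j}$ norm is $O(b/H)$. That layer lies at most $2^jw$ downstream of the layer that carries $g$. Lemma~\ref{lem:green} therefore gives
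\begin{equation}\label{eq:exactb}
\|G_i^{(j)}\|_{\lambda_j}\le C\exp(C_1H\lambda_j^22^jw)=Ce^{C_1}=:C_3 .
\end{equation}

\emph{Step 2: the local solves.} Define $E_i$ by $L_{D_i}\wt U_ig=g+E_ig$. For $g\in V_l(Z)$, the residual $E_ig$ is produced by off-diagonal blocks of $L$ from the values of $L_{Z^+}^{-1}g$ on the neighbors of $D_i\setminus Z^+$. Their barycenters are at distance at least $(C_2-1)w$ from those of $Z$, and at most $w$ downstream of them. By \eqref{eq:upstream} for the set $Z^+$, we can fix $C_2$ so that all entries of $E_i$ are $O(\eta)$. Also, $\wt U_i-U_i=L_{D_i}^{-1}E_i$, and the entries of $1_{\Gamma_{i+1}}L_DL_{D_i}^{-1}$ are $O(1)$ by \eqref{eq:entry} with $\lambda=0$. Thus
\begin{equation}\label{eq:locerr}
\|E_i\|\lesssim N\eta,\qquad\|G_i\|\lesssim N,\qquad\|\wt G_i-G_i\|\lesssim N^2\eta .
\end{equation}
By \eqref{eq:entry} with $\lambda=2\lambda_0$, applied to $D_i$ and to $Z^+$, the entries of both $G_i$ and $\wt G_i$ are $O(e^{-2\lambda_0\Delta})$. Taking the geometric mean of the two bounds, the entries of $\wt G_i-G_i$ are $O(N\eta^{1/2}e^{-\lambda_0\Delta})$. Set
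\[
\delta_j=\max_i\|\wt G_i^{(j)}-G_i^{(j)}\|_{\lambda_j}.
\]
Then \eqref{eq:wn} gives $\delta_0\lesssim N^2\eta^{1/2}$.

\emph{Step 3: dropping.} Suppose $\delta_j\le1$, and let $X=\wt G_{2i}^{(j)}\wt G_{2i-1}^{(j)}$. By \eqref{eq:exactb},
\begin{equation}\label{eq:X}
\|X\|_{\lambda_j}\le(C_3+1)^2,\qquad\|X-G_i^{(j+1)}\|_{\lambda_j}\le(2C_3+1)\delta_j .
\end{equation}
Since $\frac34\lambda_j\ge\lambda_{j+1}$, a dropped entry satisfies
\[
|x|\le\min\big(\eta,(C_3+1)^2e^{-\lambda_j\Delta}\big)\lesssim\eta^{\frac14}e^{-\lambda_{j+1}\Delta}.
\]
It follows from \eqref{eq:wn} that $\delta_{j+1}\le(2C_3+1)\delta_j+CN\eta^{1/4}$. As $J\lesssim\log N$, induction gives
\begin{equation}\label{eq:dj}
\delta_j\le N^C\eta^{\frac14}\le1\qquad(0\le j\le J),
\end{equation}
provided that $C_s$ is large.

\emph{Step 4: the residual.} With exact matrices, lines 3--6 of the algorithm produce the $g_i$ of \eqref{eq:march}. Each computed $g_i^{(0)}$ is a sum of at most $2^J$ terms. Each term is a product of at most $2J$ matrices $\wt G^{(j)}_\bullet$ applied to one $z_\bullet^{(0)}$. Hence \eqref{eq:exactb}, \eqref{eq:locerr} and \eqref{eq:dj} imply
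\[
\|g_i\|\le N^C\|f\|,\qquad\|g_i^{(0)}-g_i\|\le N^C\eta^{\frac14}\|f\|.
\]
With $g^{(0)}_{2^J+1}=0$, we have
\[
L_DB_Df-f=\sum_i\Big(g_{i+1}^{(0)}-\wt G_i(f_i+g_i^{(0)})+E_i(f_i+g_i^{(0)})\Big).
\]
Subtracting $g_{i+1}-G_i(f_i+g_i)=0$ from each term shows that $\|I-L_DB_D\|\le N^C\eta^{1/4}$. This is at most $N^{-s}$ for large $C_s$.

\emph{Step 5: the cost.} When $Z^+$ is ordered by slices of thickness $2H$, the matrix $L_{Z^+}$ is block tridiagonal, with $O(\Lambda)$ diagonal blocks of order $O(\Lambda^{d-1})$. Block elimination needs no pivoting, by \eqref{eq:coer}. With explicitly inverted pivot blocks, it takes work $O(\Lambda^{2d-2})$ per unknown and depth $O(\Lambda^d)$. A solve then takes work $O(\Lambda^{d-1})$ per unknown and depth $O(\Lambda\log\Lambda)$. The sets $Z^+$ have bounded overlap, so they contain $O(n)$ unknowns in total. This settles the case $J=0$.

Let $J\ge1$, so that $2^Jw\le4R$. The matrices $\wt G_i^{(j)}$ with a given $j$ have $O(n/(2^j\Lambda))$ rows and columns in total. Line 1 needs one local solve per column, which costs $O(n\Lambda^{2d-2})$ altogether. By \eqref{eq:wn} and \eqref{eq:X}, an entry that survives dropping has $\Delta\lesssim\Lambda/\lambda_j=H(2^j\Lambda^3)^{1/2}$. Rows and columns are each confined to a layer. By \eqref{eq:xi}, every row and column of $\wt G_i^{(j)}$ therefore has $O(q_j)$ nonzero entries, where
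\[
q_j=(2^j\Lambda^3)^{\frac{d-1}2}.
\]
For $j=0$ this follows from the size of $Z^+$. The work in line 2 is of the order of
\[
\sum_{j<J}\frac{n\,q_j^2}{2^j\Lambda}\lesssim\begin{cases}nJ\Lambda^2,&d=2,\\ n2^J\Lambda^5\lesssim n^{4/3}\Lambda^4,&d=3,\end{cases}
\]
and the work in lines 4 and 6 is of the order of
\[
\sum_{j<J}\frac{n\,q_j}{2^j\Lambda}\lesssim\begin{cases}n\Lambda^{1/2},&d=2,\\ nJ\Lambda^2,&d=3.\end{cases}
\]
Each of these lines has $J$ stages of depth $O(\log N)$. To apply $B_D^t$, we apply the transposed stages in reverse order, and the same counts hold.
\end{proof}

\section{A Robust Parallel Preconditioner}\label{sec:prec}

From now on $L=L_k^{\eps,\mu}$ with $0\le\eps\le1$, and $\tn{\cdot}$ is its energy norm. Theorem~\ref{thm:cell} needs a mesh P\'eclet number that is bounded below, a nearly constant flow and a large $\mu$. We remove these restrictions in turn.

\subsection{Diffusion-dominated levels}

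We combine a nonsymmetric coarse solve with the additive multilevel method of \cite{BPX}, in the spirit of \cite{XC,Xu}. As in \cite{CKP}, the difference of two nonsymmetric forms is measured against their symmetric parts.

Let $V_j^c\subset H_0^1(\Omega)$ be the continuous piecewise linear functions on $\cT_j$. We use the classical estimates \cite{BoY,Osw}
\begin{equation}\label{eq:bpx}
\sum_jh_j^{-2}\inf_{z\in V_j^c}\|v-z\|^2\lesssim\|\nabla v\|^2,\qquad\Big\|\nabla\sum_jv_j\Big\|^2\lesssim\sum_jh_j^{-2}\|v_j\|^2,
\end{equation}
which hold for $v\in H_0^1(\Omega)$ and $v_j\in V_j^c$.

Let $l<k$, and let $Q$ be a union of elements of $\cT_l$. For $l\le j\le k$ we define $I_j:L_2(\Omega)\to V_j^c$ as follows. For each interior vertex, choose an element of $\cT_j$ that contains it, and take one that is not in $Q$ whenever possible. The value of $I_jv$ at the vertex is that of the $L_2$ projection of $v$ onto the linear functions on this element. Then $I_j$ is an $L_2$-bounded projection, and $I_jv$ vanishes outside $Q$ if $v$ does. The usual scaling argument on element patches (cf. \cite{KP}) gives
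\begin{equation}\label{eq:Ij}
h_j^{-1}\|v-I_jv\|+\|\nabla I_jv\|\lesssim\|v\|_{1,j}\qquad\forall v\in V_j .
\end{equation}
On $\mathcal V=V_l(Q)\times\dots\times V_k(Q)$, define
\[
\Pi\bm w=\sum_{j=l}^{k-1}I_jw_j+w_k,\qquad
\langle\bm w,\bm v\rangle=\eps a_l^{\rm sip}(w_l,v_l)+\mu(w_l,v_l)+\sum_{j>l}\eps h_j^{-2}(w_j,v_j),
\]
and $|\bm w|^2=\langle\bm w,\bm w\rangle$. For $\theta\ge1$, let $M_Qf=\Pi\bm w$, where
\begin{equation}\label{eq:aux}
\theta\langle\bm w,\bm v\rangle+a_l^{\rm ar}(w_l,v_l)=(f,\Pi\bm v)\qquad\forall\bm v\in\mathcal V .
\end{equation}
The levels in \eqref{eq:aux} decouple. Level $l$ requires one solve with $(L_l^{\theta\eps,\theta\mu})_Q$. The rest consists of scalings and grid transfers, with work $O(\dim V_k(Q))$ and depth $O(\log N)$.

\begin{lemma}\label{lem:aux}
Suppose $\mu\ge1$ and
\begin{equation}\label{eq:resolved}
h_l\max_Q|\bz|+\mu h_l^2\le C_*\eps .
\end{equation}
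Then there are $\theta\ge1$, $\rho_0<1$ and a norm $\|\cdot\|_*\approx\tn{\cdot}$ on $V_k(Q)$ such that $\|I-M_QL_Q\|_*\le\rho_0$. The constants depend on $C_*$, but not on $Q$, $l$, $k$, $\eps$ or $\mu$.
\end{lemma}

\begin{proof}
Let $\|u\|_*=\min\{|\bm u|:\Pi\bm u=u\}$. For $\bm w\in\mathcal V$ put $w^c=I_lw_l$. By \eqref{eq:bpx}, \eqref{eq:Ij} and the inverse inequality,
\begin{equation}\label{eq:pi}
h_l^{-1}\big(\|\Pi\bm w-w^c\|+\|w_l-w^c\|\big)+\|\nabla w^c\|+\|\Pi\bm w\|_{1,k}\lesssim\eps^{-\frac12}|\bm w| .
\end{equation}
Together with \eqref{eq:local} and \eqref{eq:resolved}, this gives $\tn{\Pi\bm w}\lesssim|\bm w|$.

Conversely, given $u\in V_k(Q)$, let $y=I_ku$ and
\[
u_l=I_ly,\qquad u_j=(I_j-I_{j-1})y\quad(l<j<k),\qquad u_k=u-I_{k-1}y .
\]
Then $\Pi\bm u=u$. Since the $I_j$ are bounded projections, the first estimate in \eqref{eq:bpx} gives $\sum_jh_j^{-2}\|y-I_jy\|^2\lesssim\|\nabla y\|^2$. The second, applied to $y-I_ly=\sum_{j>l}(I_j-I_{j-1})y$, gives $\|\nabla u_l\|\lesssim\|\nabla y\|$. With \eqref{eq:Ij} and $\|u_l\|\lesssim\|u\|$, we obtain $|\bm u|\lesssim\tn u$. Thus $\|\cdot\|_*\approx\tn{\cdot}$, and in particular $\tn u^2\ge c_4\|u\|_*^2$.

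Next we claim that
\begin{equation}\label{eq:e}
e(\bm w,\bm v):=a_l^{\rm ar}(w_l,v_l)-(L\Pi\bm w,\Pi\bm v)\quad\text{satisfies}\quad|e(\bm w,\bm v)|\le C_4|\bm w||\bm v| .
\end{equation}
The terms of $L$ that contain $\eps$ or $\mu$ are bounded by $\tn{\Pi\bm w}\,\tn{\Pi\bm v}$. Since $a_l^{\rm ar}(w^c,v^c)=a_k^{\rm ar}(w^c,v^c)$, what remains is
\[
a_l^{\rm ar}(w_l-w^c,v_l)+a_l^{\rm ar}(w^c,v_l-v^c)-a_k^{\rm ar}(\Pi\bm w-w^c,\Pi\bm v)-a_k^{\rm ar}(w^c,\Pi\bm v-v^c).
\]
By \eqref{eq:arb} and \eqref{eq:pi}, each term is at most $C\big(h_l\max_Q|\bz|/\eps+h_l/(\eps\mu)^{1/2}\big)|\bm w||\bm v|$ in modulus. Now \eqref{eq:resolved} proves \eqref{eq:e}.

Let $\Pi\bm u=u$ with $|\bm u|=\|u\|_*$, and let $\bm w$ solve \eqref{eq:aux} with $f=L_Qu$. Put $\bm z=\bm u-\bm w$ and $z=\Pi\bm z=(I-M_QL_Q)u$. Equation \eqref{eq:aux} with $\bm v=\bm z$ reads $\theta\langle\bm w,\bm z\rangle+e(\bm w,\bm z)=\tn z^2$. Hence
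\[
\|u\|_*^2=|\bm z+\bm w|^2\ge|\bm z|^2+\frac2\theta\tn z^2-\frac{2C_4}\theta|\bm w||\bm z|+|\bm w|^2\ge\Big(1-\frac{C_4^2}{\theta^2}\Big)|\bm z|^2+\frac2\theta\tn z^2 .
\]
For $\theta=\max(1,C_4,C_4^2/c_4)$, the right side is at least $(1+c_4/\theta)\|z\|_*^2$.
\end{proof}

\subsection{General convection fields}

Let $\mu_0\ge C_0$ be a constant to be chosen, and assume for now that $\mu\ge\mu_0$. Put $\tau=\mu_0/\mu\le1$ and
\[
\varrho(x)=\max\Big(\frac{\tau|\bz(x)|}{8C_\zeta},\ (\tau\eps)^{\frac12},\ h\Big).
\]
This function is $\frac18$-Lipschitz, and $\varrho\lesssim1$. Call $K\in\cT_j$ \emph{small} if $h_j\le\varrho_K:=\varrho(x_K)$. All elements of $\cT_k$ are small. So the small elements without a small ancestor form a partition $\cK$ of $\Omega$. For $K\in\cK\cap\cT_j$ we have $h_j\approx\varrho_K$, because either $j=0$ or the parent of $K$ is not small.

On the ball with center $x_K$ and radius $4\varrho_K$,
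\begin{equation}\label{eq:whit}
\tfrac12\varrho_K\le\varrho\le\tfrac32\varrho_K,\qquad|\bz|\lesssim\varrho_K/\tau .
\end{equation}
The elements of $\cK$ have disjoint interiors and volume $\approx\varrho_K^d$. Hence these balls have bounded overlap, and the numbers $n_K=(\varrho_K/h)^d$ satisfy $\sum_Kn_K\lesssim N$. None of these constants depends on $\mu_0$.Let $H_K=\max(h,\tau\eps/\varrho_K)\le\varrho_K$, and let $l_K$ be the least level with $h_{l_K}\le H_K$. Then $h_{l_K}\approx H_K$. Let $Q_K$ be the union of the elements of $\cT_{l_K}$ that meet the ball of radius $2\varrho_K$ about $x_K$. It lies in the ball of radius $3\varrho_K$.

\begin{lemma}\label{lem:localsolver}
Fix $\mu_0\ge C_0$ and $\rho>0$. For every $K\in\cK$ there is an operator $B_K$ on $V_k(Q_K)$ with $\tn{I-B_KL_{Q_K}}\le\rho$ that satisfies the cost bounds with $n=n_K$.
\end{lemma}

\begin{proof}
Write $l=l_K$ and $Q=Q_K$. We first solve with $(L_l^{\theta\eps,\theta\mu})_Q$ for a fixed $\theta\ge1$. If $\varrho_K=\max((\tau\eps)^{1/2},h)$, then $H_K=\varrho_K$. The matrix has bounded order, and we invert it. Otherwise $b=|\bz(x_K)|=8C_\zeta\varrho_K/\tau$. The ball of radius $3\varrho_K$ is then a flow cell, and $\eps\le H_K\varrho_K/\tau\lesssim bh_l$. Theorem~\ref{thm:cell} applies, and it gives a solver with relative residual at most $N^{-s}$.

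If $l=k$, let $B_K$ be this solver with $\theta=1$. By \eqref{eq:cond}, $\tn{I-B_KL_Q}\lesssim h^{-3}N^{-s}$, which is at most $\rho$ for large fixed $s$.

If $l<k$, then $h_l\le H_K=\tau\eps/\varrho_K$. So $h_l\max_Q|\bz|\lesssim\eps$ by \eqref{eq:whit}, and $\mu h_l^2\le\mu H_K\varrho_K=\mu_0\eps$. Thus Lemma~\ref{lem:aux} applies. Let $\wt M_Q$ be $M_Q$ with the coarse solve replaced by the solver above. The exact coarse inverse has norm at most $1/\mu$, so \eqref{eq:cond} gives $\tn{(\wt M_Q-M_Q)L_Q}\lesssim h^{-3}N^{-s}$. For large fixed $s$ it follows that $\|I-\wt M_QL_Q\|_*\le(1+\rho_0)/2$. Take $B_K=\wt M_Q^{[m]}$ with a large constant $m$.
\end{proof}

\begin{theorem}\label{thm:state}
Let $0\le\eps\le1$ and $\mu\ge0$, and assume \eqref{eq:ass}. There is a linear operator $B$ on $V_k$ with $\tn{I-BL}\le\frac12$ that satisfies the cost bounds \eqref{eq:cost} with $n=N$.
\end{theorem}

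\begin{proof}
\emph{Step 1: a partition of unity.} Suppose first that $\mu\ge\mu_0$. The function $\phi_K(x)=\max(0,2-|x-x_K|/\varrho_K)$ is at least $1$ on $K$. Let $\chi_K$ be the continuous piecewise linear interpolant of $\phi_K/\sum_{K'}\phi_{K'}$ on $\cT_k$. Then $\sum_K\chi_K=1$, $0\le\chi_K\le1$, $|\nabla\chi_K|\lesssim\varrho_K^{-1}$, and $\chi_K$ vanishes outside $Q_K$. We set
\[
X_Kv=\pi_k(\chi_Kv),\qquad B=\sum_{K\in\cK}B_KX_K .
\]
The terms are evaluated in parallel. The cost bounds follow from Lemma~\ref{lem:localsolver} and $\sum_Kn_K\lesssim N$.

\emph{Step 2: commutators.} Let $\tn u_K^2$ be the part of the right side of \eqref{eq:local} that comes from the elements of $\cT_k$ in $Q_K$, their faces and their neighbors. We claim that, for $u\in V_k$ and $v\in V_k(Q_K)$,
\begin{equation}\label{eq:comm}
\tn{X_Ku}\lesssim\tn u_K,\qquad|((LX_K-X_KL)u,v)|\lesssim\mu_0^{-\frac12}\tn u_K\tn v,
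\end{equation}
with constants independent of $\mu_0$.

Let $O$ be an element or a pair of neighbors, and let $c$ be the value of $\chi_K$ at a point of $O$. Then
\begin{equation}\label{eq:osc}
\|(X_K-c)u\|_O\lesssim(h/\varrho_K)\|u\|_O .
\end{equation}
In each local term of \eqref{eq:local}, write $X_Ku=cu+(X_K-c)u$. By the inverse inequality and \eqref{eq:whit}, the second part contributes at most
\[
C\Big(\frac\eps{h^2}+\frac{\varrho_K}{\tau h}+\mu\Big)\frac{h^2}{\varrho_K^2}\|u\|_O^2\lesssim\mu\|u\|_O^2 .
\]
This proves the first estimate in \eqref{eq:comm}.

For the second estimate, \eqref{eq:blocks} with $\eps=0$, \eqref{eq:whit} and \eqref{eq:osc} show that the commutator of $X_K$ with the matrix of $a_k^{\rm ar}$ has blocks of norm $O(1/\tau)$. It contributes at most $C(\tau\mu)^{-1}\tn u_K\tn v$. Each element or face term $a_O$ of $a_k^{\rm sip}$ satisfies $|a_O(u,v)|\lesssim|u|_O|v|_O$. Here $|\cdot|_O$ is the corresponding local part of $\|\cdot\|_{1,k}$, and $|\cdot|_O\lesssim h^{-1}\|\cdot\|_O$. By \eqref{eq:osc},
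\begin{align*}
|a_O(X_Ku,v)-a_O(u,X_Kv)|&=|a_O((X_K-c)u,v)-a_O(u,(X_K-c)v)|\\
&\lesssim\varrho_K^{-1}\big(\|u\|_O|v|_O+|u|_O\|v\|_O\big).
\end{align*}
Since $\eps^{1/2}/\varrho_K\le\tau^{-1/2}$, the diffusion contributes at most $C(\tau\mu)^{-1/2}\tn u_K\tn v$. As $\tau\mu=\mu_0\ge1$, the claim follows.

\emph{Step 3: contraction.} Let $z_K=L_{Q_K}^{-1}1_{Q_K}(LX_K-X_KL)u$. Taking $v=z_K$ in \eqref{eq:comm} gives $\tn{z_K}\lesssim\mu_0^{-1/2}\tn u_K$. Since $X_KLu=L_{Q_K}(X_Ku-z_K)$,
\[
u-BLu=\sum_K\big((I-B_KL_{Q_K})(X_Ku-z_K)+z_K\big).
\]
Bounded overlap and \eqref{eq:local} yield $\tn{u-BLu}\le C(\rho+\mu_0^{-1/2})\tn u$, where $C$ does not depend on $\rho$ or $\mu_0$. We fix $\mu_0$ and $\rho$ so that this factor is at most $\frac12$.

\emph{Step 4: small $\mu$.} Let $\mu<\mu_0$. Let $\widehat L=L_k^{\eps,\mu_0}$, with energy norm $\tn{\cdot}_0$, and let $\widehat B$ be the operator constructed for it above. By \eqref{eq:coer}, $\tn{\widehat L^{-1}}_0\le(\gamma_0+\mu_0)^{-1}$. We have $I-\widehat B^{[m]}L=(I-\widehat B\widehat L)^m+(\mu_0-\mu)\widehat B^{[m]}$, so
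\[
\tn{I-\widehat B^{[m]}L}_0\le2^{-m}+(1+2^{-m})\Big(1-\frac{\mu_*}{\gamma_0+\mu_0}\Big).
\]
This is less than one for a large constant $m$. By \eqref{eq:ass}, $\tn{\cdot}_0\approx\tn{\cdot}$. A fixed number of steps with $\widehat B^{[m]}$ therefore gives the required $B$.
\end{proof}

\subsection{The optimal control problem}

We can now prove the first of the two results announced in the introduction.

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$, $0<\eps\le1$ and $\beta>0$. Assume \eqref{eq:ass} with $\mu=\beta^{-1/2}$, and use the discretization of Section~\ref{sec:dg}. Let $B$ be as in Theorem~\ref{thm:state}. There is $m=O(\log N)$ such that $\wt P^{-1}:=\mu B^{[m]}$ has the following properties.
\begin{enumerate}
\item[(i)] The singular values of $P\wt P^{-1}$ lie in $[0.98,1.02]$.
\item[(ii)] The residuals of MINRES for \eqref{eq:kkt}, preconditioned by $\wt{\mathcal P}=\operatorname{diag}(I,\wt P^t\wt P)$, satisfy
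\[
\|\bm r_{2j}\|_{\wt{\mathcal P}^{-1}}\le2\,(5/7)^j\,\|\bm r_0\|_{\wt{\mathcal P}^{-1}}\qquad(j\ge0).
\]
\item[(iii)] The set-up takes work $O(N\log^3N)$ if $d=2$ and $O(N^{4/3}\log^4N)$ if $d=3$. Each MINRES iteration takes work $O(N\log^{2d-2}N)$. The set-up and each iteration have depth $O(\log^3N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $I-P\wt P^{-1}=L(I-BL)^mL^{-1}$. By \eqref{eq:cond} its norm is at most $Ch^{-3}2^{-m}$, which is at most $0.02$ for some $m=O(\log N)$. This proves (i). Part (iii) follows from \eqref{eq:cost}, since an inner product has depth $O(\log N)$.

For (ii), let $\mathcal P=\operatorname{diag}(I,S)$. The singular value decomposition of $A$ reduces $\mathcal P^{-1/2}\mathcal B\mathcal P^{-1/2}$ to blocks
\[
\begin{pmatrix}1&a\\a&a^2-1\end{pmatrix},\qquad0\le a<1 .
\]
They have determinant $-1$ and trace in $[0,1)$. So their eigenvalues have moduli in $[\phi^{-1},\phi]$, where $\phi=(1+\sqrt5)/2$. By \eqref{eq:pw} and (i),
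\[
\tfrac12(0.98)^2\,\wt{\mathcal P}\le\mathcal P\le(1.02)^2\,\wt{\mathcal P}.
\]
Hence $\wt{\mathcal P}^{-1/2}\mathcal B\wt{\mathcal P}^{-1/2}$ has condition number $\kappa\le2\phi^2(51/49)^2<6$. The standard bound $2((\kappa-1)/(\kappa+1))^j$ for $2j$ steps of MINRES \cite{ESW} gives (ii).
\end{proof}

\begin{remark}
If $\gamma_0>0$, Theorem~\ref{thm:state} also applies with $\mu=0$. It is then a solver for the state equation alone, including the pure transport case $\eps=0$.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

On uniformly refined planar meshes and under \eqref{eq:ass}, the upwind DG optimality system can be solved with nearly linear work and polylogarithmic depth, uniformly in $\eps$ and $\beta$. In three dimensions the same holds after a set-up with work $O(N^{4/3}\log^4N)$. By Theorem~\ref{thm:lower}, linear Schur complement preconditioners that communicate locally on the usual mesh hierarchy cannot reach this depth robustly, even for constant coefficients.

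These are complexity results in exact arithmetic. We have not optimized the constants or tested the method numerically, and with few processors a downwind sweep will probably remain faster. It is open whether the three-dimensional set-up can be made nearly linear, and whether the logarithmic factors in the work can be removed while the depth stays polylogarithmic.

\begin{thebibliography}{99}

\bibitem{Simons} N. Amsel et al., \emph{Linear systems and eigenvalue problems: open questions from a Simons workshop}, arXiv:2602.05394, 2026.

\bibitem{BoY} F. Bornemann and H. Yserentant, \emph{A basic norm equivalence for the theory of multilevel methods}, Numer. Math. 64 (1993), 455--476.

\bibitem{BPX} J. H. Bramble, J. E. Pasciak and J. Xu, \emph{Parallel multilevel preconditioners}, Math. Comp. 55 (1990), 1--22.

\bibitem{BY} A. Brandt and I. Yavneh, \emph{Accelerated multigrid convergence and high-Reynolds recirculating flows}, SIAM J. Sci. Comput. 14 (1993), 607--626.

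\bibitem{CTZLK} G. Ch\'avez, G. Turkiyyah, S. Zampini, H. Ltaief and D. Keyes, \emph{Accelerated cyclic reduction: a distributed-memory fast solver for structured linear systems}, arXiv:1701.00182, 2017.

\bibitem{CKP} M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford and A. Vladu, \emph{Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs}, Proc. STOC 2017, 410--419.

\bibitem{Dav} E. B. Davies, \emph{Explicit constants for Gaussian upper bounds on heat kernels}, Amer. J. Math. 109 (1987), 319--333.

\bibitem{DFKM} H. De Sterck, S. Friedhoff, O. A. Krzysik and S. P. MacLachlan, \emph{Multigrid reduction-in-time convergence for advection problems: a Fourier analysis perspective}, arXiv:2208.01526, 2022.

\bibitem{DE} D. A. Di Pietro and A. Ern, \emph{Mathematical Aspects of Discontinuous Galerkin Methods}, Springer, 2012.

\bibitem{ESW} H. C. Elman, D. J. Silvester and A. J. Wathen, \emph{Finite Elements and Fast Iterative Solvers}, 2nd ed., Oxford University Press, 2014.

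\bibitem{GKV} M. Garbey, Yu. A. Kuznetsov and Yu. V. Vassilevski, \emph{A parallel Schwarz method for a convection-diffusion problem}, SIAM J. Sci. Comput. 22 (2000), 891--916.

\bibitem{GK} J. Gopalakrishnan and G. Kanschat, \emph{A multilevel discontinuous Galerkin method}, Numer. Math. 95 (2003), 527--550.

\bibitem{Guz} J. Guzm\'an, \emph{Local analysis of discontinuous Galerkin methods applied to singularly perturbed problems}, J. Numer. Math. 14 (2006), 41--56.

\bibitem{JNP} C. Johnson, U. N\"avert and J. Pitk\"aranta, \emph{Finite element methods for linear hyperbolic problems}, Comput. Methods Appl. Mech. Engrg. 45 (1984), 285--312.

\bibitem{KP} O. A. Karakashian and F. Pascal, \emph{A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems}, SIAM J. Numer. Anal. 41 (2003), 2374--2399.

\bibitem{LF} R. E. Ladner and M. J. Fischer, \emph{Parallel prefix computation}, J. ACM 27 (1980), 831--838.

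\bibitem{LS} S. Liu and V. Simoncini, \emph{Multigrid preconditioning for discontinuous Galerkin discretizations of an elliptic optimal control problem with a convection-dominated state equation}, arXiv:2406.09276, 2024.

\bibitem{MMRS} T. A. Manteuffel, S. M\"unzenmaier, J. Ruge and B. S. Southworth, \emph{Nonsymmetric reduction-based algebraic multigrid}, SIAM J. Sci. Comput. 41 (2019), S242--S268.

\bibitem{MS} R. Miller and Q. F. Stout, \emph{Data movement techniques for the pyramid computer}, SIAM J. Comput. 16 (1987), 38--60.

\bibitem{OR} M. A. Olshanskii and A. Reusken, \emph{Convergence analysis of a multigrid method for a convection-dominated model problem}, SIAM J. Numer. Anal. 42 (2004), 1261--1291.

\bibitem{Osw} P. Oswald, \emph{Multilevel Finite Element Approximation}, Teubner, 1994.

\bibitem{PR} V. Pan and J. Reif, \emph{Fast and efficient parallel solution of sparse linear systems}, SIAM J. Comput. 22 (1993), 1227--1250.

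\bibitem{PW} J. W. Pearson and A. J. Wathen, \emph{Fast iterative solvers for convection-diffusion control problems}, Electron. Trans. Numer. Anal. 40 (2013), 294--310.

\bibitem{Reu} A. Reusken, \emph{On the approximate cyclic reduction preconditioner}, SIAM J. Sci. Comput. 21 (1999), 565--590.

\bibitem{Xu} J. Xu, \emph{The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids}, Computing 56 (1996), 215--235.

\bibitem{XC} J. Xu and X.-C. Cai, \emph{A preconditioned GMRES method for nonsymmetric or indefinite problems}, Math. Comp. 59 (1992), 311--319.

\end{thebibliography}

\end{document}
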